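# A Sharp Threshold for Saddle-Point Traps in Sℓ₁LP with Bounded Radius Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Wright proved a first-order convergence guarantee for trust-region sequential ℓ₁-linear programming (Sℓ₁LP). We determine how far it can be strengthened to exclude saddle points. We assume basic LP solutions and regular saddles: independent constraint gradients, strict complementarity, and a nonsingular reduced Hessian.

If the reduced Hessian has at least two positive eigenvalues, redundant variables can make the saddle attract an open set of starting points, for every small initial radius. The trust region at the saddle changes by a factor arbitrarily close to one. A single instance traps every ratio-test radius rule with prescribed thresholds and bounds on its update factors, including randomized rules. For large penalty parameters, such traps occur in AC load shedding on networks with at most 18 buses.

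The number two is sharp. If the radii lie in a fixed countable set, as they do for Kim and Wright, then for almost every cost vector the method avoids all regular saddles with at most one positive eigenvalue and a nondegenerate trust-region polytope.

**Keywords:** sequential linear programming, trust regions, saddle points, AC power flow equations

## 1 Introduction

Suppose that an operator computes a load-shedding plan with the Sℓ₁LP method of Kim and Wright (2014), and that the iterates converge to a regular KKT point. If the active constraints determine this point fully, it is a strict local minimizer. Otherwise it may be a saddle, with cheaper feasible plans arbitrarily close by. For gradient descent this outcome requires an exceptional starting point. We ask whether the same holds for Sℓ₁LP, or can be arranged by a better rule for the trust-region radius.

### 1.1 Our Approach

Let $r_+$ be the number of positive eigenvalues of the reduced Hessian at a regular saddle. We consider all runs that use basic LP solutions, obey a ratio test with given constants, and change the radius by at most a given factor per iteration. A *trap* attracts every such run from an open set of starting points when the initial radius is small, and it survives perturbation of the cost vector. Precise definitions are in Section 2. We prove three results.

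- **If $r_+\ge2$, the saddle becomes a trap in an equivalent formulation** (Theorem 5). Only redundant variables are added. Their defining equations can all be linear if the penalty parameter is large; otherwise one quadratic equation is used.
- **If $r_+\le1$, the saddle is avoided for almost every cost vector** (Theorem 7), provided that its trust-region polytope is nondegenerate and the radii lie in a fixed countable set. Among saddles with nondegenerate polytopes, traps therefore first appear with three degrees of freedom.
- **Traps occur in Kim and Wright's load-shedding model itself** (Theorem 8), for every sufficiently large penalty parameter.

Near an underdetermined point, each LP step is essentially a vertex of a fixed polytope. We arrange a few vertices so that the method drifts slowly along several legs and is then thrown back to the first leg in one step. An error in a direction of negative curvature changes the lengths of the legs, and the legs are oriented so that this change corrects the error. The radii affect how many steps a leg takes, but they hardly affect where it ends. This is why the radius rule cannot prevent convergence to the saddle.

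### 1.2 Previous Work

The global analysis of Kim and Wright (2014) builds on Fletcher and Sainz de la Maza (1989). Related first-order guarantees are given by Byrd et al. (2005) and Hansknecht et al. (2023). Kiessling et al. (2022) use the fully determined case in a feasible variant. Conn et al. (2000) treat general radius rules, and obtain second-order guarantees from second-order models.

Lee et al. (2019) prove almost-sure saddle avoidance for several first-order methods. Muşat and Boumal (2025, 2026) extend this theory to a stabilized line search and to varying step sizes. The closest positive result is that of Davis and Drusvyatskiy (2022). They show that the relaxed prox-linear method locally escapes active strict saddles of composite functions from almost every starting point. That method uses the same linearization as Sℓ₁LP, with a quadratic proximal term in place of the box. Theorem 5 shows that their conclusion does not carry over to the box.

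Nouiehed et al. (2018) give a saddle that attracts projected gradient descent with positive probability; strict complementarity fails there. Davis and Drusvyatskiy give an attracting saddle with no active manifold, which disappears under generic linear perturbations. Abramson (2005) studies convergence of pattern search to saddles. Our traps satisfy the standard regularity conditions, persist under perturbation of the cost, and defeat a whole class of radius rules at once. We know of no published result of this kind, or of the threshold $r_+=2$.

Several of our tools are established. The identification part of Lemma 1 is of the type proved by Oberlin and Wright (2006). Stabilizing a return map by pole assignment is familiar from the control of chaos (Romeiras et al. 1992). The last step of Theorem 7 is a genericity argument in the manner of Spingarn and Rockafellar (1979). Lines through maximizers of a quadratic form on a unit ball also appear in Zaika and Shumaylov (2026).

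### 1.3 Outline

Section 2 fixes the setting, and Section 3 analyzes one subproblem. Section 4 constructs the traps, and Section 5 proves the converse. Section 6 treats load shedding.

## 2 Formulation, Algorithm Class, and Notation

We first describe the problem and its KKT points, and then the runs to which the results apply.

### 2.1 The Problem and Its Regular Points

The problem is
$$
\min_x\ p^Tx\quad\text{subject to}\quad c(x)=0,\quad \underline x\le x\le\overline x, \tag{1}
$$
where $c:\mathbb R^n\to\mathbb R^m$ is $C^3$ and $\underline x<\overline x$. Its penalty function is $\phi(x)=p^Tx+\omega\|c(x)\|_1$.

Let $x^*$ be a KKT point, with active bounds $\mathcal A$. Thus
$$
p+\nabla c(x^*)^T\lambda-\mu=0,
$$
where $\mu_i\ge0$ at active lower bounds, $\mu_i\le0$ at active upper bounds, and $\mu_i=0$ elsewhere. LICQ means that the Jacobian of $(c(x),x_{\mathcal A})$ has full row rank at $x^*$. Its null space then has dimension
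$$
r=n-m-|\mathcal A|,
$$
the number of *degrees of freedom*. Let the columns of $Z$ be a basis of this null space. The *reduced data* at $x^*$ are
$$
\begin{aligned}
q(u)&=\sum_i\lambda_i(Zu)^T\nabla^2c_i(x^*)Zu,\\
\Gamma(u)&=\frac\omega2\sum_i\big|(Zu)^T\nabla^2c_i(x^*)Zu\big|,\\
P&=\{u\in\mathbb R^r:\|Zu\|_\infty\le1\}.
\end{aligned}
$$
We write $\langle\cdot,\cdot\rangle$ for the symmetric bilinear form of $q$, **which may be indefinite**. It has $r_+$ positive and $r_-$ negative eigenvalues.

We call $x^*$ *regular* if LICQ holds, $\mu_i\ne0$ for $i\in\mathcal A$, $\|\lambda\|_\infty<\omega$, and $q$ is nonsingular. A regular point with $r_-=0$ is a strict local minimizer. Otherwise it is not a local minimizer, and we call it a *saddle*. By the implicit function theorem, a regular point continues to a regular point $x^*(p')$ of the same inertia for all $p'$ near $p$.

We call $x^*$ *simple* if, for every $u\in P$, at most $r$ components of $Zu$ have modulus one. This is nondegeneracy of the polytope $P$. It persists under small changes of $Z$, and the vertices then move continuously.

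### 2.2 Admissible Runs

At a point $x$ satisfying the bounds, with radius $\Delta$, the method solves
$$
\begin{aligned}
\min_{d,t}\quad&p^Td+\omega\mathbf 1^Tt\\
\text{subject to}\quad&-t\le c(x)+\nabla c(x)d\le t,\\
&\underline x\le x+d\le\overline x,\qquad\|d\|_\infty\le\Delta .
\end{aligned}\tag{2}
$$
We assume that the solver returns a basic solution, as a simplex code does. Ties may be broken arbitrarily. Put
$$
\begin{aligned}
\mathrm{pred}&=\omega\|c(x)\|_1-\omega\|c(x)+\nabla c(x)d\|_1-p^Td,\\
\mathrm{ared}&=\phi(x)-\phi(x+d),\qquad \rho=\mathrm{ared}/\mathrm{pred}.
\end{aligned}
$$
Termination tolerances are zero. If $\mathrm{pred}=0$, the run stops and $x$ is its limit.

Throughout the paper, fix constants
$$
0<\underline\rho\le\overline\eta<1,\qquad 0<1/K\le c_2<1<c_1\le K,\qquad\overline\Delta>0.
$$
A run is *admissible* if it accepts a step exactly when $\rho\ge\underline\rho$, and each new radius $\Delta^+\le\overline\Delta$ satisfies

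- (a) $\Delta/K\le\Delta^+\le K\Delta$;
- (b) $\Delta^+\le c_2\Delta$ if the step is rejected;
- (c) $\Delta^+\ge\min\{c_1\Delta,\overline\Delta\}$ if $\rho>\overline\eta$.

Within these limits the radii are arbitrary. They may be random, or chosen with complete knowledge of the problem. Kim and Wright's Algorithm 1 is admissible with $K=\max\{c_1,1/c_2\}$.

**Definition.** A regular point $x^*$ is a *trap* if, for every sufficiently small $\Delta^0>0$, there are a nonempty open set $X$ of starting points and a neighborhood $\mathcal P$ of $p$ with the following property. For all $x^0\in X$ and $p'\in\mathcal P$, every admissible run from $(x^0,\Delta^0)$ with cost $p'$ converges R-linearly to $x^*(p')$.

### 2.3 Local Coordinates

Choose a matrix $Y$ with $YZ=I$. For $x$ in the box, define
$$
y=Y(x-x^*),\qquad \psi=\omega\|c(x)\|_1-\lambda^Tc(x)+\mu^T(x-x^*).
$$
At a regular point, $\psi$ is bounded above and below by positive multiples of $\|c(x)\|+\|(x-x^*)_{\mathcal A}\|$. LICQ therefore gives, for $x$ near $x^*$,
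$$
x-x^*=Zy+O(\psi+\|y\|^2). \tag{3}
$$
We also write $H=\psi/\Delta^2+\|y\|/\Delta$.

## 3 The Subproblem Near an Underdetermined Point

This section reduces an LP step to the choice of a vertex of $P$. Throughout, $x^*$ is regular, $r\ge1$, and $x$ lies in the box and in a small fixed neighborhood of $x^*$.

Define
$$
\begin{aligned}
\operatorname{res}(d)&=\big(c(x)+\nabla c(x)d,\ (x+d-x^*)_{\mathcal A}\big),\\
\Psi(d)&=\omega\|c(x)+\nabla c(x)d\|_1-\lambda^T(c(x)+\nabla c(x)d)+\mu^T(x+d-x^*),\\
g&=p+\nabla c(x)^T\lambda-\mu .
\end{aligned}
$$
Substituting for $p$ shows that the predicted reduction of any step is
$$
\psi-\Psi(d)-g^Td. \tag{4}
$$
For steps satisfying the bounds, $\Psi(d)$ is at least a positive multiple of $\|\operatorname{res}(d)\|$. Taylor's theorem and (3) give, for bounded $u$,
$$
g=O(\psi+\|y\|),\qquad g^TZu=\langle y,u\rangle+O(\psi+\|y\|^2). \tag{5}
$$
Finally, LICQ provides $d_0$ with $\operatorname{res}(d_0)=0$ and $\|d_0\|_\infty\le C_0\psi$, for a constant $C_0$.

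**Lemma 1.** *Let $x^*$ be regular and simple, and fix $\overline H$. If $H\le\overline H$ and $\Delta$ is sufficiently small, every basic solution of (2) has $\operatorname{res}(d)=0$. Moreover, there is a vertex $v$ of $P$ such that*
$$
\begin{aligned}
d&=-\Delta Zv+O(\Delta^2),\\
\langle y,v\rangle&\ge\max_{u\in P}\langle y,u\rangle-O(\Delta^2),\\
\mathrm{pred}&=\psi+\Delta\langle y,v\rangle+O(\Delta^3),\\
\mathrm{pred}-\mathrm{ared}&=\Delta^2\Gamma(v)+O(\Delta^3),\\
\psi(x+d)&=\Delta^2\big(\Gamma(v)-q(v)/2\big)+O(\Delta^3).
\end{aligned}
$$
*If $|(Zv)_i|=1$, then $d_i=-\Delta(Zv)_i$ exactly. The estimates are uniform for costs near $p$.*

*Proof.* Let $D=\{d:\operatorname{res}(d)=0,\ \|d\|_\infty\le\Delta\}$. For small $\Delta$, all steps in $D$ satisfy the bounds, and $\|d_0\|_\infty\le\Delta/2$.

We first show that
$$
\operatorname{dist}(d,D)=O(\|\operatorname{res}(d)\|)\quad\text{whenever }\|d\|_\infty\le\Delta. \tag{6}
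$$
By LICQ there is $d_1$ with zero residual and $e:=\|d_1-d\|_\infty=O(\|\operatorname{res}(d)\|)$. Put $\theta=e/(e+\Delta/2)$. Then $(1-\theta)d_1+\theta d_0$ belongs to $D$ and is within $4e$ of $d$.

If a feasible step has nonzero residual, this correction removes $\Psi(d)$ from (4), while changing $g^Td$ by only $O(\Delta\|\operatorname{res}(d)\|)$. Hence every solution lies in $D$ and minimizes $g^Td$ there.

For $u\in P$, the step $-\Delta Zu$ has residual $O(\Delta^2)$, so by (6) it is within $O(\Delta^2)$ of $D$. Conversely, projecting $d\in D$ onto the range of $Z$ and rescaling gives $d=-\Delta Zu+O(\Delta^2)$ with $u\in P$. By (5), the $u$ associated with a solution maximizes $\langle y,\cdot\rangle$ over $P$ up to $O(\Delta^2)$.

A basic solution is a vertex of $D$. It therefore has $|d_i|=\Delta$ on a set $I$ of $r$ indices. The corresponding signed constraints of $P$ are within $O(\Delta)$ of being active at $u$. There are finitely many signed index sets, so for small $\Delta$ compactness shows that these constraints define a nonempty face. Take a vertex $v$ of that face. By simplicity its active set is exactly $I$. Thus the row submatrix $Z_I$ is nonsingular, $u-v=O(\Delta)$, and $d_I=-\Delta Z_Iv$.

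The formula for $\mathrm{pred}$ now follows from (4). The last two formulas follow from $\mathrm{pred}-\mathrm{ared}=\omega\|c(x+d)\|_1$ and
$$
c_i(x+d)=\tfrac12\Delta^2(Zv)^T\nabla^2c_i(x^*)Zv+O(\Delta^3).
$$
All derivative bounds and regularity margins used here are locally uniform in $p$. ∎

**Lemma 2.** *There is $H_*$ such that $\rho>\overline\eta$ whenever $H>H_*$ and both $\Delta$ and $\|x-x^*\|$ are sufficiently small.*

*Proof.* If $C_0\psi\ge\Delta/2$, use the trial step $\theta d_0$ with $\theta=\Delta/(2C_0\psi)$. Since $\Psi(\theta d_0)=(1-\theta)\psi$ and $g$ is small, (4) gives $\mathrm{pred}\ge\Delta/(4C_0)$.

Otherwise, let $Z(x)=Z+O(\|x-x^*\|)$ span the null space of the active Jacobian at $x$. Use $d_0-\frac14\Delta Z(x)u$, where $u$ maximizes $\langle y,\cdot\rangle$ over $P$. This step is feasible and has zero residual. Since $q$ is nonsingular, (4) and (5) bound $\mathrm{pred}$ below by a positive multiple of $\psi+\Delta\|y\|=H\Delta^2$.

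In both cases $\mathrm{pred}-\mathrm{ared}=O(\Delta^2)$. Hence $1-\rho\le C\max\{\Delta,1/H\}$ for a constant $C$. ∎

## 4 Saddles with Two or More Positive Directions

Subsection 4.1 constructs a switching system that stays bounded for all step lengths in a given range. Subsection 4.2 embeds it in Sℓ₁LP, and Subsection 4.3 derives the main theorem.

### 4.1 A Bounded Switching System

Let $U$ be a space with a nonsingular symmetric form $\langle\cdot,\cdot\rangle$, and fix $\kappa\ge1$. Given affine functions $f_j(\xi)=\langle\xi,\zeta_j\rangle-h_j$, a *$\delta$-path* is a finite or infinite sequence whose steps satisfy
$$
\|\xi^+-\xi+\alpha\zeta_j\|\le\delta,\qquad 1\le\alpha\le\kappa,\qquad f_j(\xi)\ge\max_i f_i(\xi)-\delta. \tag{7}
$$
Both $\alpha$ and $j$ may vary from step to step. An index satisfying the last inequality is *eligible*.

**Lemma 3.** *Suppose that $\dim U=N+1\ge2$ and that the form is positive on some vector. There are $N+4$ affine functions, with the $\zeta_j$ affinely spanning $U$, a nonempty open set $S$, and $\delta>0$ such that all $\delta$-paths starting in $S$ lie in one bounded set.*

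*Proof.* Choose coordinates $\xi=(\xi_0,z)$ in which
$$
\langle\xi,\xi\rangle=\xi_0^2+\sum_{i=1}^N\chi_i z_i^2,\qquad\chi_i\in\{-1,1\}.
$$

*Step 1: a contracting product of projections.* Put $J=N+2$ and define directions
$$
t_0=(1,0),\quad t_1=(1,-\beta\mathbf 1),\quad t_{i+1}=(1,e_i/2)\ \ (1\le i\le N),\quad t_J=(1,\theta).
$$
For $s\ge0$ and $L\ge1$, define normals and projections by
$$
\nu_j=t_j-st_{j+1}\ \ (j<J),\qquad \nu_J=t_0+s^Jt_J/L,\qquad
\Pi_j\xi=\xi-\frac{\langle\xi,\nu_j\rangle}{\langle t_j,\nu_j\rangle}t_j.
$$
Let $\Pi=\Pi_J\cdots\Pi_0$.

First take $s=\beta=0$. Then $\Pi_1\Pi_0(\xi_0,z)=(0,z)$. The projection $\Pi_{i+1}$ moves along $t_{i+1}$ to the hyperplane $\xi_0+\chi_i z_i/2=0$. Applied in order, these projections replace $z_i$ by $z_i'$, where
$$
(4+\chi_i)z_i'-\chi_{i-1}z_{i-1}'=4z_i,
$$
and the second term is absent for $i=1$. Thus $Qz'=z$, where $Q$ is lower bidiagonal with positive diagonal and nonzero subdiagonal. After the last projection, we obtain
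$$
\Pi(\xi_0,z)=(0,A_\theta z),\qquad A_\theta=\big(I+\tfrac12\chi_N\theta e_N^T\big)Q^{-1}.
$$

We use the pole assignment theorem (Wonham 1967) in the following form. If $A\in\mathbb R^{N\times N}$ and the rows $b^T,b^TA,\dots,b^TA^{N-1}$ are independent, then a suitable $\theta\in\mathbb R^N$ gives $A+\theta b^T$ any prescribed real monic characteristic polynomial of degree $N$.

The rows $e_N^TQ^k$, $0\le k<N$, are independent because of the bidiagonal structure. Multiplying by $Q^{-N}$ shows that the rows $e_N^TQ^{-k}$, $1\le k\le N$, are independent too. We may therefore fix $\theta$ so that every eigenvalue of $A_\theta$ is $1/2$. This choice also gives
$$
\langle t_J,t_{J-1}\rangle=1+\tfrac12\chi_N\theta_N=\det A_\theta\,\det Q>0. \tag{8}
$$
Now fix $\beta>0$ so small that $\Pi$ has spectral radius below $2/3$ and $\langle t_i,t_j\rangle>0$ for all $i,j<J$. Fix a norm in which $\|\Pi\|<3/4$.

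*Step 2: a reference cycle.* Still taking $s=0$, choose a large $\tau_1$ and set
$$
\tau_{i+1}=2(\beta\tau_1-\theta_i)\quad(1\le i\le N),\qquad\tau_J=1.
$$
These numbers are positive. Define $\pi_0=0$ and $\pi_j=\pi_{j-1}-\tau_jt_j$. The $z$-components cancel, so $\pi_J=-Tt_0$, where $T=\sum_j\tau_j$. We claim that
$$
\langle\pi_j-\pi_i,\nu_i\rangle>0\ \text{ if }j<i,\qquad
\langle\pi_j-\pi_i,\nu_i\rangle<0\ \text{ if }j>i. \tag{9}
$$
For $i,j<J$, this follows from positivity of the pairwise products of $t_0,\dots,t_{J-1}$. For $i=J$, use $\langle t_l,t_0\rangle=1$. The case $(i,j)=(J-1,J)$ is (8). For $j=J$ and $i<J-1$, the term $-\tau_{J-1}\langle t_{J-1},t_i\rangle$ dominates the fixed term involving $t_J$ when $\tau_1$ is large, and all other terms are negative.

Fix $s>0$ so small that, uniformly for $L\ge1$, the inequalities (9) persist, $\|\Pi\|\le3/4$, and
$$
\langle t_j,\nu_j\rangle>0,\qquad\langle t_0,\nu_j\rangle>0,\qquad\langle t_j,\nu_{j-1}\rangle>0 \tag{10}
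$$
for all indices where these expressions are defined.

For a scale $M>0$, put $D_j(\xi)=\langle\xi-M\pi_j,\nu_j\rangle$ and define
$$
f_0=\langle\cdot,t_0\rangle,\qquad f_{j+1}=f_j-s^jD_j\ \ (j<J),\qquad f_{J+1}=f_J-LD_J.
$$
Then
$$
\zeta_j=s^jt_j\quad(0\le j\le J),\qquad\zeta_{J+1}=-Lt_0,
$$
and these vectors affinely span $U$. Call the ray $\mathbb R_+t_0$ leg $0$, and the segment $[M\pi_{j-1},M\pi_j]$ leg $j$.

*Step 3: every path follows the cycle.* We choose $R\ge1$, $M$, $L$, and $1/\delta$ large, in that order. Constants denoted by $C$ do not depend on these four choices. Set
$$
S=\{\sigma t_0+\varepsilon:\ L/2<\sigma<\kappa L,\ \|\varepsilon\|<R\}.
$$
Start at $\sigma t_0+\varepsilon_{-1}\in S$. We claim that the path uses the indices $0,1,\dots,J$ in consecutive nonempty blocks, and that block $j$ ends at $M\pi_j+\varepsilon_j$, where
$$
\|\varepsilon_j-\Pi_j\varepsilon_{j-1}\|\le C. \tag{11}
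$$

At the starting point all $D_i\ge1$, by (10) and the choice of $L$. Hence only index $0$ is eligible.

Suppose that block $j$ has begun, with $\|\varepsilon_{j-1}\|\le CR$. By (10), each of its steps lowers $D_j$ by a positive amount independent of small $\delta$. Index $j$ is eligible only if $D_j\ge-\delta/s^J$. The length of the block is thus bounded independently of $\delta$, and we may take its accumulated error in (7) to be at most one.

Each step of the block has length at most $C$. Consequently $D_j\ge-C$ throughout the block, including at its endpoint. The motion is along $-t_j$ apart from the accumulated error, so the block stays within $CR$ of leg $j$. For large $M$, (9) and (10) then imply
$$
D_i\ge1\quad(i>j),\qquad D_i\le-1\quad(i<j-1).
$$
If $j\ge1$, eligibility gives $D_{j-1}\le\delta/s^J$ at the start of the block. By (10), after each step of the block $D_{j-1}$ is below a fixed negative number. It follows that, after each such step, only $j$ and $j+1$ can be eligible.

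The block therefore ends with the selection of $j+1$, at a point where $|D_j|\le C$. Thus $\varepsilon_j$ is within $C$ of $\Pi_j\varepsilon_j$. Also, $\varepsilon_j-\varepsilon_{j-1}$ is within one of a multiple of $t_j$, which $\Pi_j$ annihilates. This proves (11) and continues the induction.

After block $J$, one step with index $J+1$ leads to
$$
(\alpha L-MT)t_0+\varepsilon,\qquad
\|\varepsilon\|\le\|\Pi\varepsilon_{-1}\|+C\le\tfrac34R+C.
$$
This point belongs to $S$ if $R>4C$ and $L>2MT$. The argument repeats, and all cycles lie in the same bounded set. ∎

### 4.2 Embedding the System in Sℓ₁LP

Lemma 3 uses one positive direction. A second one supplies the axis along which the iterates approach the saddle.

**Lemma 4.** *Let $q$ be a nonsingular form on $\mathbb R^r$, with $r\ge3$ and $r_+\ge2$. Let $q(\bar u)>0$, and let $F$ be a compact set, possibly empty, on which $|\langle\bar u,\cdot\rangle|<q(\bar u)$.*

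*For every sufficiently large $G$, there are $r+2$ points $u_j=\bar u+O(1/G)$ spanning $\mathbb R^r$, and $\tau\in(0,1/G)$, with the following property. A regular, simple KKT point of any problem (1) is a trap if its reduced data $(q',\Gamma',P')$ satisfy*

1. *$\|q'-q\|<\tau$;*
2. *each $u_j$ is at distance less than $\tau$ from $P'$, and each vertex of $P'$ is at distance less than $\tau$ from $F\cup\{\pm u_j\}$;*
3. *$\frac23G<\Gamma'(u)/q(\bar u)<\frac32G$ whenever $\|u-u_j\|\le\tau$ for some $j$.*

*Proof.* Multiplying $p$ and $c$ by the same positive constant does not change the runs, so assume $q(\bar u)=1$. Put
$$
a=\frac{1-\overline\eta}{8KG},\qquad b=\frac{32}{\underline\rho^2G},\qquad
\kappa=\frac{64K}{\underline\rho(1-\overline\eta)}.
$$
Note that $\kappa$ does not depend on $G$. Apply Lemma 3 with this $\kappa$ to $U=\{\xi:\langle\xi,\bar u\rangle=0\}$, and set
$$
u_j=(1-a^3h_j)\bar u+a\zeta_j.
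$$
These points span $\mathbb R^r$ for small $a$, because the $\zeta_j$ affinely span $U$.

Write $y=w(\bar u+a^2\xi)$ with $\xi\in U$, and put $\gamma=\Delta/|w|$. Start with
$$
\xi\in S,\qquad a<\gamma<\kappa a,\qquad\psi<bw^2. \tag{12}
$$
For small $\Delta^0$, these conditions hold on a nonempty open set of points near $x^*$, since $(y,c(x),x_{\mathcal A})$ are local coordinates. We prove by induction that the values of $\xi$ along accepted steps form a $\delta$-path, that $|w|$ does not increase, and that
$$
a\le\gamma\le2K\kappa a,\qquad\psi\le bw^2. \tag{13}
$$
We take $G$ large, then $\tau$ small, and finally $\Delta^0$ small for the given problem. The notation $o(1)$ refers to the last two choices.

*The selected vertex.* By the induction hypothesis and Lemma 3, $\xi$ is bounded independently of $G$. By (3) and (13), $H$ is bounded and both $\Delta$ and $\|x-x^*\|$ are $O(\Delta^0)$, so Lemma 1 applies. We have
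$$
\frac{\langle y,\operatorname{sign}(w)u_j\rangle}{|w|}=1+a^3f_j(\xi).
$$
On $F$ and at the opposite points $-\operatorname{sign}(w)u_j$, the corresponding values are below one by a fixed margin. Conditions 1 and 2 therefore imply that the selected vertex is
$$
v=\operatorname{sign}(w)u_j+o(1),\qquad f_j(\xi)\ge\max_i f_i(\xi)-o(1). \tag{14}
$$
Put $E=(\mathrm{pred}-\mathrm{ared})/w^2$. Lemma 1, condition 3, and $q'(v)>1/2$ give
$$
\tfrac12G\gamma^2\le E\le2G\gamma^2,\qquad
\tfrac12\gamma\le\frac{\mathrm{pred}-\psi}{w^2}\le2\gamma,\qquad
\psi(x+d)\le Ew^2. \tag{15}
$$

*Accepted steps are short.* Acceptance implies $E\le(1-\underline\rho)(b+2\gamma)$. Moreover,
$$
2\gamma\le2\sqrt{2E/G}\le\frac{\underline\rho}{2}E+\frac4{\underline\rho G}.
$$
Combining these inequalities yields
$$
E\le(1-\underline\rho/2)b+\frac8{\underline\rho G}=(1-\underline\rho/4)b,
\qquad\gamma\le\sqrt{2b/G}=\kappa a.
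$$
By (14) and Lemma 1,
$$
1-2\gamma\le w^+/w\le1-\gamma/2,\qquad
\xi^+=\xi-(\gamma/a)\zeta_j+O(a)+o(1), \tag{16}
$$
where the constant in $O(a)$ is independent of $G$. Since $1\le\gamma/a\le\kappa$, this extends the $\delta$-path. For large $G$, it also gives $\psi^+\le b(w^+)^2$ and, by rule (a), $\gamma^+\le2K\kappa a$. A rejected step preserves both upper bounds.

*The radius cannot become too small.* By (15), $1-\rho\le4G\gamma$. If $\gamma\le Ka$, then $\rho>\overline\eta$ and the radius does not decrease. If $\gamma>Ka$, rule (a) gives $\Delta^+\ge a|w|$. In both cases $\gamma^+\ge a$, which completes the induction.

Rule (b) and (13) bound the number of consecutive rejections. Each accepted step multiplies $|w|$ by at most $1-a/2$. Hence $x^k\to x^*$ R-linearly, by (3).

Conditions 1–3 persist for nearby costs, and the estimates are locally uniform. Since (12) is jointly open in the cost and the starting point, $x^*$ is a trap. ∎

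### 4.3 Equivalent Formulations with Traps

Augment (1) with zero-cost variables $s$ and $s_0$, defined by
$$
s-Bx=0,\qquad s_0-\Lambda\|x-x^*\|_2^2=0. \tag{17}
$$
Give them bounds that are inactive on the feasible set, and omit $s_0$ if $\Lambda=0$. Feasible points, objective values, and local minimizers correspond exactly to those of (1).

**Theorem 5.** *Let $x^*$ be a regular saddle with $r_+\ge2$, and let $\epsilon>0$. There are $\Lambda\ge0$ and a matrix $B$, with*
$$
\|Bd\|_\infty\le(1+\epsilon)\|d\|_\infty\quad\text{for all }d,
$$
*such that the corresponding point of the augmented problem is a regular, simple saddle and a trap. For every sufficiently large $\omega$, one can take $\Lambda=0$, with $B$ depending on $\omega$.*

*Proof.* The new equations preserve LICQ and have zero multipliers. The augmented point is therefore regular, with reduced data
$$
q'=q,\qquad\Gamma'(u)=\Gamma(u)+\omega\Lambda\|Zu\|_2^2,\qquad
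P'=P\cap\{u:\|BZu\|_\infty\le1\}.
$$

Let $v^*$ maximize $q$ over $P$. Then $q(v^*)>0$, and first-order optimality and symmetry give
$$
|\langle v^*,v\rangle|\le q(v^*)\qquad(v\in P). \tag{18}
$$
Take $\bar u=v^*/(1+\epsilon/2)$ and $F=P/(1+\epsilon)$. These meet the assumptions of Lemma 4.

Set $G=\Gamma'(\bar u)/q(\bar u)$. Since $q(\bar u)>0$ implies $\Gamma(\bar u)>0$, we have $G\to\infty$ as either $\Lambda$ or $\omega$ tends to infinity. The function $\Gamma'$ is a nonnegative combination of two fixed continuous functions, both positive at $\bar u$. Condition 3 therefore holds for large $G$. Condition 1 is immediate.

For large $G$, the polytope $\mathcal C=\operatorname{conv}(F\cup\{\pm u_j\})$ lies in the interior of $P$. Write $\mathcal C=\{u:|b_l^Tu|\le1\text{ for all }l\}$, and replace the right-hand sides by $1+\delta_l$ with small generic $\delta_l>0$. No $r+1$ of these constraints can then be active together, since that would impose a nontrivial affine relation on the $\delta_l$. Every new vertex solves one of finitely many nonsingular subsystems, so it is close to a vertex of $\mathcal C$. The new polytope thus satisfies condition 2 and remains in the interior of $P$. Rescale the $b_l$ to restore unit right-hand sides.

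The new polytope contains $F$, so $|b_l^Tu|\le(1+\epsilon)\|Zu\|_\infty$. By the Hahn–Banach theorem, the functional $Zu\mapsto b_l^Tu$ extends to $\mathbb R^n$ with the same bound. Take these extensions as the rows of $B$. Then $P'$ is the new polytope, the point is simple, and Lemma 4 applies. ∎

## 5 Saddles with at Most One Positive Direction

We now show that the assumption $r_+\ge2$ cannot be weakened. Without it, a run can converge to the saddle only by satisfying an exact linear relation after finitely many steps.

**Lemma 6.** *Suppose that an admissible run converges to a regular, simple saddle $x^*$ with $r_+\le1$. There are an iterate $x^k$ and a vector $l$, of the form $e_i$ or $e_i\pm e_j$, such that*
$$
l^Tx^k=l^Tx^*,\qquad l^TZ\ne0.
$$

*Proof.* If only finitely many steps are accepted, some iterate equals $x^*$, and any nonzero row of $Z$ supplies $l=e_i$. Assume therefore that infinitely many steps are accepted.

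*The radii tend to zero.* A basic solution of (2) has $n+m$ independent active constraints, and at most $2m$ of them involve $t$. Hence at least $n-m>|\mathcal A|$ components of $d$ are at a bound of (2). Near $x^*$, this implies $\|d\|_\infty\ge\min\{\Delta,C^{-1}\}$ for a constant $C$. Accepted steps tend to zero, so their radii do too. Rules (a) and (b) give $\Delta^k\to0$.

*The numbers $H^k$ are bounded.* The radius decreases infinitely often. By Lemma 2 and rule (c), $H^k\le H_*$ for arbitrarily large $k$.

Fix $\overline H$, and suppose that $H^k\le\overline H$ with $k$ large. Whether or not the step is accepted, Lemma 1 gives
$$
\frac{\psi^{k+1}}{(\Delta^k)^2}+\frac{\|y^{k+1}\|}{\Delta^k}\le H^k+C.
$$
Here $C$ can be chosen independently of $\overline H$, because the remainders in Lemma 1 are of higher order. If $H^k\le H_*$, rule (a) gives $H^{k+1}\le K^2(H_*+C)$. Otherwise rule (c) gives $H^{k+1}\le(H^k+C)/c_1$. Thus the bound
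$$
\overline H=\max\{K^2(H_*+C),\ C/(c_1-1)\}
$$
is eventually preserved, and Lemma 1 applies to every late iteration.

*A monotone quantity.* Suppose that $r_+=1$, and let $\bar u$ maximize $q$ over $P$. The form $-q$ is positive definite on the $q$-orthogonal complement of $\bar u$. Decompose the iterate and the selected vertex as
$$
y=w\bar u+z,\qquad v=\alpha\bar u+\zeta,
$$
with $z$ and $\zeta$ in that complement. As in (18), $|\alpha|\le1$. Comparing $v$ with $\pm\bar u$ in Lemma 1 gives
$$
\langle z,\zeta\rangle\ge(|w|-w\alpha)q(\bar u)-O(\Delta^2)\ge-O(\Delta^2).
$$
An accepted step has $z^+=z-\Delta\zeta+O(\Delta^2)$, and $z=O(\Delta)$. Therefore
$$
-q(z^+)\ge-q(z)-\Delta^2q(\zeta)-O(\Delta^3). \tag{19}
$$
Every vertex other than $\pm\bar u$ has $\zeta\ne0$. There are finitely many vertices, so every late accepted step using one of them strictly increases $-q(z)$. Since $z^k\to0$, this cannot happen at every late accepted step. Hence $\bar u$ is a vertex.

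Let $I$ be its set of $r$ active indices. The choice of $Y$ was arbitrary, so we may take
$$
y=Z_I^{-1}(x-x^*)_I.
$$
By the exact statement in Lemma 1, steps using $\pm\bar u$ leave $z$ unchanged. The nonnegative sequence $-q(z^k)$ is thus eventually nondecreasing and tends to zero. It follows that $z^k=0$ for large $k$, so
$$
(x^k-x^*)_I=w^kZ_I\bar u.
$$
The entries of $Z_I\bar u$ are $\pm1$, and $r\ge2$. Any two distinct indices in $I$ give a vector $l=e_i\pm e_j$ with $l^T(x^k-x^*)=0$. Nonsingularity of $Z_I$ gives $l^TZ\ne0$.

If $r_+=0$, then (19) holds with $z=y$ and $\zeta=v\ne0$. Every late accepted step increases $-q(y)$, which contradicts convergence. ∎

**Theorem 7.** *Fix $c$, the bounds, a starting point $x^0$, and a countable set $\mathcal R$ of radii. For Lebesgue-almost every $p$, no admissible run with radii in $\mathcal R$ converges to a regular, simple saddle with $r_+\le1$.*

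*In particular, for these costs, every regular, simple limit of such a run with at most two degrees of freedom is a strict local minimizer.*

*Proof.* The feasible region of (2) has finitely many vertices and does not depend on $p$. Consequently all possible iterates, over all costs, belong to one countable set $\mathcal X$.

By Lemma 6, a limit of the excluded kind satisfies
$$
c(x)=0,\qquad x_{\mathcal A}=\text{specified bounds},\qquad l^Tx=l^T\hat x
$$
for some $\hat x\in\mathcal X$, and the gradients of these equations are independent at the limit. There are countably many such systems. For each one, the solutions with independent gradients form a manifold $\mathcal M$ of dimension $r-1$.

The KKT conditions place $p$ in the image of the $C^1$ map
$$
(x,\lambda,\mu_{\mathcal A})\longmapsto-\nabla c(x)^T\lambda+\sum_{i\in\mathcal A}\mu_ie_i,\qquad x\in\mathcal M.
$$
Its domain has dimension $(r-1)+m+|\mathcal A|=n-1$, so its image has measure zero. This proves the first assertion. The second follows because a saddle with $r\le2$ has $r_+\le1$. ∎

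Kim and Wright's radii have the form $\Delta^0c_1^ic_2^j$ or $\overline\Delta c_1^ic_2^j$, so Theorem 7 applies to their rule. It follows that a regular, simple saddle with $r_+\le1$ is never a trap.

## 6 Traps in Feasibility Restoration for Power Systems

We now construct a trap in the load-shedding model, using only the variables of that model. Subsection 6.2 supplies a saddle. In Subsection 6.3, small loads take over the role of the variables $s=Bx$.

### 6.1 The Load-Shedding Model

Write $E_i=V_ie^{\mathrm i\theta_i}$ for the bus voltages. The slack bus has $E=1$, and generator buses have $V_i=1$ and free reactive output. Generator $i$ injects active power $P_i(1+\sigma_i^+-\sigma_i^-)$. Demand bus $i$ consumes $(1-\rho_i)(|P_i|+\mathrm i|Q_i|)$. Following Kim and Wright, we minimize
$$
\sum_{\text{generators}}P_i(\sigma_i^++\sigma_i^-)+\sum_{\text{demands}}(|P_i|+|Q_i|)\rho_i \tag{20}
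$$
subject to the AC power balance equations and bounds. We take $\sigma_i^\pm,\rho_i\in[0,1]$, and voltage limits $\underline V=0.93$ and $\overline V=1.07$ at demand buses. A bus without load has no variable $\rho_i$. All demands below have $Q_i=0$.

### 6.2 A Ten-Bus Network with a Saddle

Put $\alpha=2\arccos(0.93)\in(0,\pi/2)$. Connect each of two generator buses, called hubs, to the slack through its own unloaded midpoint bus. These four lines are lossless, with reactance $(\sin\alpha)/2$.

A midpoint has voltage $(1+E_{\rm hub})/2$, and its corridor carries active power of magnitude $|\sin\theta_{\rm hub}|/\sin\alpha$. Locally, the lower voltage limit at the midpoint therefore limits the flow to one.

Attach three demand buses to hub 1 by resistive lines of conductance $20$. If such a leaf has voltage magnitude $v_i$, its reactive balance aligns its angle with that of the hub. The hub sends $20(1-v_i)$, and the leaf receives $20v_i(1-v_i)$.

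Attach two generator buses to hub 2 by lines of admittance $g(1-\mathrm i)$. At angle difference $t$, such a leaf sends $S$ and the hub receives $R$, where
$$
S=g(\sin t+1-\cos t),\qquad R=g(\sin t-1+\cos t).
$$
Choose $g$ so that $R=1/2$ at $t=0.1$. Locally $S=h(R)$, with $h'=\tan(t+\pi/4)>1$ and $h''>0$.

All four generators are scheduled at $2$, and each of the three loads demands $2$. Consider the following feasible point.

- Hub 1 has angle $-\alpha$, imports one unit, and has $\sigma_1^\pm=0$. Its leaves have $v_i=0.95$ and $\rho_i=0.525$.
- Hub 2 has angle $\alpha$, exports one unit, and has $\sigma_2^+=0$, $\sigma_2^-=1$. Its leaves have $t_j=0.1$, upward adjustments $\hat\sigma_j^+=0$, and downward adjustments $1-h(1/2)/2\in(0,1)$.

There are 25 variables, 14 equations, and eight active bounds: the two midpoint voltages, the four hub adjustments, and the two $\hat\sigma_j^+$.

Given these eight variables and $(v_1,v_2,t_1)$, the equations successively determine the corridor angles, the load angles, $v_3$, $t_2$, and the remaining adjustments. Each elimination has a nonsingular derivative. Hence LICQ holds and $r=3$.

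Let $F_1$ be the import and $F_2$ the export. After eliminating the shedding fractions and the leaves' downward adjustments, the cost is, up to a constant,
$$
-20\sum_{i=1}^3v_i(1-v_i)-\sum_{j=1}^2h(R_j)
+2\sum_{k=1}^2(\sigma_k^++\sigma_k^-)+4\sum_{j=1}^2\hat\sigma_j^+.
$$
The hub balances are
$$
20\sum_i(1-v_i)=F_1+2(1+\sigma_1^+-\sigma_1^-),\qquad
R_1+R_2=F_2-2(1+\sigma_2^+-\sigma_2^-).
$$
With the active variables fixed, the point is stationary by symmetry. The other derivatives of the cost are

| Variable | $F_1$ | $F_2$ | $\sigma_1^+$ | $\sigma_1^-$ | $\sigma_2^+$ | $\sigma_2^-$ | $\hat\sigma_j^+$ |
|---|---|---|---|---|---|---|---|
| Derivative | $-0.9$ | $-h'$ | $0.2$ | $3.8$ | $2+2h'$ | $2-2h'$ | $4$ |

Each $F_k$ has negative derivative with respect to its midpoint voltage. All eight bound multipliers are therefore nonzero and have the correct signs. The reduced Hessian is
$$
40\sum_i\dot v_i^2-h''(1/2)\sum_j\dot R_j^2
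\quad\text{on}\quad\sum_i\dot v_i=0,\quad\sum_j\dot R_j=0.
$$
Thus, for large $\omega$, this point is a regular saddle with $(r_+,r_-)=(2,1)$.

On its tangent space, the variations $\operatorname{Re}\dot E_i$ at the five leaves are $\cos\alpha\,\dot v_i$ and $-\sin(\alpha+0.1)\,\dot t_j$. They span the dual space and sum to zero. Every linear functional on the tangent space is consequently a combination of them with positive coefficients.

### 6.3 Shaping the Trust Region with Small Loads

**Theorem 8.** *For every sufficiently large $\omega$, there is an AC network with at most 18 buses for which (20) has a regular, simple saddle with three degrees of freedom that is a trap. All line resistances, line reactances, and shunt conductances are nonnegative.*

*Proof.* Let $(q,\Gamma,P)$ be the reduced data of the ten-bus network. Choose $\bar u$ in the interior of $P$ with $q(\bar u)>0$. Apply Lemma 4 with $F=\emptyset$ and $G=\Gamma(\bar u)/q(\bar u)$, which is large when $\omega$ is large.

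The polytope $\operatorname{conv}\{\pm u_j\}$ is three-dimensional and lies in the interior of $P$. It has at most ten vertices, and hence at most 16 facets by Euler's formula. Perturb its right-hand sides as in Theorem 5. We obtain a nondegenerate polytope $\{u:|b_l^Tu|\le1\}$, described by at most eight functionals, that satisfies condition 2 of Lemma 4.

Choose $w_{li}>0$ such that $b_l^Tu=\sum_iw_{li}\operatorname{Re}\dot E_i$, where the sum runs over the leaves. For small $\chi,\epsilon>0$, add a demand bus $l$ with load $\epsilon\chi\underline V$. Connect it to the slack with conductance $\epsilon$, and to leaf $i$ with conductance $\epsilon\chi w_{li}$. Define
$$
U_l=1+\chi\sum_iw_{li}E_i,\qquad g_l=\frac{|U_l^*|-\chi/2}{\underline V},
$$
where $U_l^*$ is the value at the ten-bus saddle. Add a shunt that brings the diagonal conductance at bus $l$ to $\epsilon g_l$. Its conductance is positive for small $\chi$, because $g_l\to1/\underline V>1$.

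The complex balance equation at bus $l$ is
$$
\epsilon\big[g_lV_l^2-E_l\overline{U_l}+\chi\underline V(1-\rho_l)\big]=0. \tag{21}
$$
With the bound $V_l=\underline V$ active, it has the local solution
$$
\theta_l=\arg U_l,\qquad\rho_l=1-\frac{|U_l|-g_l\underline V}{\chi}.
$$
At the ten-bus saddle, $\rho_l=1/2$, and along its tangent space
$$
\dot\rho_l=-b_l^Tu+O(\chi\|u\|),\qquad\dot\theta_l=O(\chi\|u\|). \tag{22}
$$

Write the KKT equations with the new voltage bounds active. Divide by $\epsilon$ both (21) and the stationarity equations for $(V_l,\theta_l,\rho_l)$, and use $\mu_l/\epsilon$ as an unknown. The resulting system is smooth at $\epsilon=0$, where it is block triangular.

The first block is the nonsingular KKT system of the ten-bus network. The second determines $(\theta_l,\rho_l)$. In the third, the old balance equations contribute terms of size $O(\chi)$. Stationarity in $\rho_l$, $\theta_l$, and $V_l$ then gives, respectively,
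$$
\lambda_l^P=1,\qquad\lambda_l^Q=O(\chi),\qquad
\mu_l/\epsilon=2g_l\underline V-|U_l^*|+O(\chi)=1+O(\chi).
$$
The second and third blocks are nonsingular for small $\chi>0$.

Fix a sufficiently small $\chi$. For small $\epsilon>0$, the implicit function theorem yields a KKT point with LICQ, strict complementarity, and $\|\lambda\|_\infty<\omega$. All new terms in the unscaled equations carry the factor $\epsilon$. Hence $q'\to q$ and $\Gamma'\to\Gamma$ as $\epsilon\to0$. The point is therefore a regular saddle, and conditions 1 and 3 of Lemma 4 hold.

By (22), the trust-region constraints on the $\rho_l$ are arbitrarily close to $|b_l^Tu|\le1$. All other trust-region constraints are strictly inactive on this polytope. The point is thus simple and satisfies condition 2, so it is a trap. ∎

Kim and Wright choose $\omega$ in proportion to the largest power in the data. Multiplying all powers and admittances by a common factor leaves the runs unchanged at fixed $\omega$. The network can therefore be scaled so that their prescription gives the value used in Theorem 8.

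## 7 Conclusions

Among regular, simple saddles, two directions of positive curvature are exactly what a trap for Sℓ₁LP requires. Below this threshold, Kim and Wright's radius rule avoids the saddle for almost every cost. At or above it, an equivalent formulation defeats every admissible rule. Their guarantee thus cannot be upgraded to almost-sure saddle avoidance by randomizing the starting point, slightly perturbing the cost, or varying the radius updates within fixed bounds.

The constructions are worst-case results. They depend on the constants of Section 2.2, require a small initial radius, and guarantee only a narrow set of starting points. They do not estimate how often traps occur in operating networks. Theorem 7 restricts the possible limits without asserting that a run converges, and we do not know whether its simplicity assumption can be removed.
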